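\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{The Exact Price of Switching Cost in\\ Comparator Adaptive Online Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unconstrained online linear optimization with gradients of norm at most $G$, where the learner pays $\lambda$ per unit of distance moved. Zhang, Cutkosky and Paschalidis \cite{ZCP22c} obtained the optimal comparator adaptive rate for this problem. We determine the optimal bounds themselves. For anytime regret bounds proportional to $\sqrt T$, the only effect of the switching cost is to replace $G$ by $\sqrt{G^2+2\lambda G}$. A closed-form algorithm attains every Pareto-optimal bound of this type, in any Hilbert space and with no lower-order term. Its guarantee is at most half of the one-dimensional bound of \cite{ZCP22c}, for all values of the parameters. The method also gives a gradient adaptive bound with the optimal leading term for time-varying switching costs.
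\end{abstract}

\section{Introduction}

In \emph{Online Linear Optimization} (OLO), a learner repeatedly chooses a point $x_t$, observes a gradient $g_t$ with $\norm{g_t}\le G$, and pays $\inner{g_t}{x_t}$. In portfolio management and control, changing the decision has a price as well. Given a weight $\lambda\ge0$, the performance against a comparator $u$ is then measured by the \emph{augmented regret}
\begin{equation}\label{eq:regret}
\reg^\lambda_T(u):=\sum_{t=1}^T\inner{g_t}{x_t-u}+\lambda\sum_{t=1}^{T-1}\norm{x_{t+1}-x_t}.
\end{equation}
On an unbounded domain no bound can be uniform in $u$, so one asks for a \emph{comparator adaptive} bound that grows with $\norm u$.

The reference result is due to Zhang, Cutkosky and Paschalidis \cite[Theorem~1]{ZCP22c}. On the real line, for any hyperparameter $C>0$, their algorithm guarantees
\begin{equation}\label{eq:old}
\reg^\lambda_T(u)\le\sqrt{(4\lambda G+2G^2)T}\left[C+|u|\left(\sqrt{4\log(1+|u|/C)}+2\right)\right].
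\end{equation}
The orders in $\lambda$, $|u|$ and $T$ are optimal. The algorithm uses a solution of the backward heat equation with diffusivity $\alpha=4\lambda/G+2$. However, the formal continuous-time calculation in the same paper suggests $\alpha=\lambda/G+1/2$, which is four times smaller.

This discrepancy raises three questions. Can the continuous-time value be attained in discrete time? Could an algorithm of a different kind, for example one that waits before moving, do even better? Does the answer change in higher dimensions, where the learner also pays for turning? We show that the continuous-time value is attained exactly, in every dimension, and that no algorithm improves on it.

\subsection{Contribution}

Let $\sigma:=\sqrt{G^2+2\lambda G}$ and $\erfi(y):=\int_0^ye^{s^2}ds$. For $C>0$ and $r\ge0$, define
\begin{equation}\label{eq:RC}
R_C(r):=\frac{C}{\sqrt2}\exp\left(\left[\erfi^{-1}(r/C)\right]^2\right).
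\end{equation}
This function equals $C/\sqrt2$ at zero and is asymptotic to $r\sqrt{2\log(r/C)}$ as $r\to\infty$.

\begin{enumerate}
\item In any Hilbert space, a closed-form algorithm guarantees $\reg^\lambda_T(u)\le\sigma\sqrt T\,R_C(\norm u)$ for all $T$ and $u$ (Theorem~\ref{thm:main}). This is at most half of (\ref{eq:old}) for every $G,\lambda,C,T$ and $u$.

\item These are all the optimal bounds of their type. An anytime guarantee $\reg^\lambda_T(u)\le\sigma\sqrt T\,R(\norm u)$, finite for some $u\ne0$, is achievable \emph{if and only if} $R\ge R_C$ for some $C>0$ (Theorem~\ref{thm:lower}). As a special case, the optimal anytime regret on a ball of radius $D$ is $\gamma D\sigma\sqrt T$, where $\gamma\approx1.3069$.

\item For time-varying weights $\lambda_t$, the quantity $\sigma^2T$ can be replaced by the observed sum $\sum_t(\norm{g_t}^2+2\lambda_t\norm{g_t})$, at an additive cost independent of $T$ (Theorem~\ref{thm:adaptive}). Neither coefficient in this sum can be lowered.
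\end{enumerate}

The algorithmic change from \cite{ZCP22c} is small. We use the smaller diffusivity, and evaluate the potential $2\lambda^2/\sigma^2$ rounds \emph{ahead} of the current time. The main new tool is a dimension-free inequality for $\cosh\norm{\cdot}$ that includes the switching cost (Lemma~\ref{lem:step}).

\subsection{Related work}

\paragraph{Comparator adaptivity and sharp constants}
Without switching cost, comparator adaptive algorithms have been built from potentials and from betting \cite{MO14,OP16,CO18}. Harvey et al.\ \cite{HLPR20} used discrete derivatives of the erfi potential to find the optimal anytime regret for two experts. Zhang et al.\ \cite{ZCP22b} brought this potential to unconstrained OLO and obtained the optimal leading constant. The one-dimensional case of Theorem~\ref{thm:main} with $\lambda=0$ is their result. A related differential equation describes discounted regret trade-offs in \cite{AP13}. Later work added gradient adaptivity \cite{ZYCP24} and obtained sharp trade-offs through Stein's method \cite{ZR26}. These results do not charge for switching.

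\paragraph{Switching cost}
The first comparator adaptive bound for (\ref{eq:regret}) appeared in \cite{ZCP22a}, and \cite{ZCP22c} improved it to (\ref{eq:old}). Qiu et al.\ \cite{QJEZ26} treat Euclidean spaces, time-varying weights and moving comparators. For a fixed comparator their bound has leading term $\tilde O\big(\norm u\sqrt{\sum_t(\norm{g_t}^2+\lambda_t\norm{g_t})}\big)$. Jacobsen et al.\ \cite{JEQZ26} obtain this static rate more efficiently and prove strongly adaptive bounds. These works address more general benchmarks than ours, but do not identify optimal constants. Azimzadeh and Bayraktar \cite{AB26} derive continuum limits for a different game, in which the adversary sees the sampled expert and a fixed positive switching cost causes linear regret.

\paragraph{Transaction costs in finance}
An inflated variance of the form $G^2+2\lambda G$ is familiar from scaling limits of option replication in binomial markets \cite{BV92,Kus95}. Our lower bound borrows two ideas from this literature: the correlated random walk, and the shadow price martingale \cite{JK95}. We combine them with stopping at square-root boundaries, which \cite{HLPR20} used for two experts.

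\paragraph{Exponential potentials}
Mixing exponentials over the learning rate, including with improper priors, is a standard technique \cite{KvE15}. The use of $\cosh\norm\cdot$ for dimension-free estimates follows Pinelis \cite{Pin94}. A probabilistic relative of our one-step inequality is the Hoeffding bound for Markov chains of Le\'on and Perron \cite{LP04}.

\subsection{Notation}

Throughout, $\calH\ne\{0\}$ is a real Hilbert space, and $X/\norm X$ means $0$ when $X=0$. We write
\[
f(X):=\cosh\norm X,\qquad p(X):=\nabla f(X)=\sinh(\norm X)\frac{X}{\norm X}.
\]
On the real line, let
\[
\phi(z):=z\erfi(z/\sqrt2)-\frac{e^{z^2/2}}{\sqrt2}.
\]
Then $\phi'(z)=\erfi(z/\sqrt2)$, $\phi''(z)=e^{z^2/2}/\sqrt2$ and $\phi''-z\phi'+\phi=0$. The function $\phi$ is even and strictly convex, with $\phi(0)<0$. Its unique positive root is the constant $\gamma\approx1.3069$ of \cite{HLPR20}. Differentiation shows that $R_C$ is the Fenchel conjugate of $C\phi$:
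\begin{equation}\label{eq:conj}
R_C(r)=\max_{z\ge0}\,[rz-C\phi(z)],\qquad\text{with maximizer } z_C(r):=\sqrt2\erfi^{-1}(r/C).
\end{equation}

\section{OLO with switching cost}

This section states the upper and lower bounds and explains their proofs. Complete arguments are in the appendix.

\subsection{The Hilbert space setting}

The learner knows $G>0$ and $\lambda\ge0$, but not the horizon. In round $t$ it chooses $x_t\in\calH$ as a function of $g_1,\ldots,g_{t-1}$. It then observes an arbitrary $g_t\in\calH$ with $\norm{g_t}\le G$. We write $S_t:=-\sum_{i=1}^tg_i$, so that
\begin{equation}\label{eq:duality}
\reg^\lambda_T(u)=\reg^\lambda_T(0)+\inner{S_T}{u}.
\end{equation}
We consider deterministic learners. On any fixed gradient sequence, replacing random predictions by their means does not increase the expected augmented regret. Our lower bounds therefore cover randomized learners too.

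\subsection{Time-shifted potential}

For $v>0$ and $s\in\R$, let
\[
\Phi_C(v,s):=C\sqrt v\,\phi(s/\sqrt v).
\]
In this notation, the algorithm of \cite{ZCP22c} predicts a central difference of $\Phi_C(4\sigma^2t,\cdot)$. Algorithm~\ref{alg:main} replaces $4\sigma^2t$ by $\sigma^2t+2\lambda^2$ and applies the central difference in the radial direction. The shift $2\lambda^2$ enters the predictions but does not appear in the regret bound.

\begin{algorithm}[ht]
\caption{Time-shifted potential method.\label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE $G>0$, $\lambda\ge0$, and a potential $\Phi$. Set $S_0=0$.
\FOR{$t=1,2,\ldots$}
\STATE With $v_t=\sigma^2t+2\lambda^2$, predict
\[
x_t=\frac{\Phi(v_t,\norm{S_{t-1}}+G)-\Phi(v_t,\norm{S_{t-1}}-G)}{2G}\cdot\frac{S_{t-1}}{\norm{S_{t-1}}}.
\]
\STATE Observe $g_t$ and set $S_t=S_{t-1}-g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In $\R^d$, a round takes $O(d)$ arithmetic operations and two evaluations of the potential.

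\subsection{Exact comparator adaptive bound}

\begin{theorem}\label{thm:main}
For every $C>0$, Algorithm~\ref{alg:main} with $\Phi=\Phi_C$ guarantees, for all $T\ge1$ and $u\in\calH$,
\begin{align*}
\reg^\lambda_T(u)&\le\sqrt{(G^2+2\lambda G)T}\;R_C(\norm u)\\
&\le\frac12\sqrt{(4\lambda G+2G^2)T}\left[C+\norm u\left(\sqrt{4\log(1+\norm u/C)}+2\right)\right].
\end{align*}
\end{theorem}

The second line is half of (\ref{eq:old}) with the same $C$. Retuning $C$ in (\ref{eq:old}) cannot produce this gain, because the coefficient of $|u|\sqrt{T\log|u|}$ does not depend on $C$.

\paragraph{Proof sketch of Theorem~\ref{thm:main}}
We write $\Phi_C$ as a mixture of hyperbolic cosines and control each component separately. The first lemma describes a step in $\calH$ by a single scalar $c$.

\begin{lemma}\label{lem:geometry}
Let $\eps>0$ and $q\in(0,1]$, and put $A=1-q\cosh\eps$ and $B=q\sinh\eps$. For all $X,h\in\calH$ with $\norm h\le\eps$, there is $c\in[-1,1]$ such that
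\begin{align}
qf(X+h)-f(X)&=(Bc-A)f(X),\label{eq:g1}\\
\inner{p(X)}{h}&\ge\eps c\,f(X),\label{eq:g2}\\
\norm{qp(X+h)-p(X)}^2&\le\left(A^2+B^2/q-2ABc\right)f(X)^2.\label{eq:g3}
\end{align}
\end{lemma}

The three left-hand sides correspond to the change of the potential, the gain of the learner, and its squared movement. All three right-hand sides are affine in $c$. A suitable tangent to the square root cancels $c$ and gives the key inequality.

\begin{lemma}\label{lem:step}
Let $\eps>0$ and $\kappa\ge0$, and put $q=e^{-(1/2+\kappa)\eps^2}$ and $\beta=e^{-\kappa^2\eps^2}q\sinh\eps$. For all $X,h\in\calH$ with $\norm h\le\eps$,
\[
-\frac\beta\eps\inner{p(X)}h+\kappa\beta\norm{qp(X+h)-p(X)}\le f(X)-qf(X+h).
\]
\end{lemma}

We apply this with $\eps=\eta G$ and $\kappa=\lambda/G$, for each learning rate $\eta>0$. The factor $e^{-\kappa^2\eps^2}=e^{-\eta^2(2\lambda^2)/2}$ amounts to the same time shift for every $\eta$, which is why the mixture keeps a closed form.

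\begin{lemma}\label{lem:mixture}
Let $\mu$ be a nonnegative measure on $(0,\infty)$ with $\int\min\{\eta^2,1\}\,d\mu<\infty$, and let
\[
\Phi^\mu(v,s):=\int\left(e^{-\eta^2v/2}\cosh(\eta s)-1\right)d\mu(\eta).
\]
Algorithm~\ref{alg:main} with $\Phi=\Phi^\mu$ guarantees $\reg^\lambda_T(0)\le-\Phi^\mu(\sigma^2T,\norm{S_T})$ for all $T\ge1$. For $d\mu=C\,d\eta/(\sqrt\pi\eta^2)$, we have $\Phi^\mu=\Phi_C$.
\end{lemma}

The theorem then follows from (\ref{eq:conj}) and (\ref{eq:duality}), by the loss-regret duality of \cite{MO14}.

\subsection{Derivation of the time shift}

The following calculation explains the choice of $q$ and $\beta$; the proofs do not rely on it. Consider the inequality of Lemma~\ref{lem:step} on the real line, with $q=e^{-\alpha\eps^2}$ and with $\alpha,\beta>0$ undetermined. Let $X\to\infty$ and $h=\pm\eps$. For small $\eps$, the two resulting conditions are
\[
\frac1{1-qe^{-\eps}}+\kappa\le\frac1\beta\le\frac1{qe^\eps-1}-\kappa.
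\]
The two endpoints expand as
\[
\frac1\eps\mp\left(\alpha-\kappa-\frac12\right)+\left(\alpha^2+\frac1{12}\right)\eps+O(\eps^2).
\]
Hence we need $\alpha\ge\kappa+1/2$, which is the continuous-time value from \cite{ZCP22c}.

The unshifted central difference corresponds to $\beta=q\sinh\eps=\eps-(\alpha-1/6)\eps^3+O(\eps^5)$. This is admissible for small $\eps$ when $\alpha>\kappa+1/2$. At $\alpha=\kappa+1/2$, however, the interval shrinks and forces $\beta=\eps-(\alpha^2+1/12)\eps^3+O(\eps^4)$. The two cubic coefficients differ by $(\alpha-1/2)^2=\kappa^2$, and the factor $e^{-\kappa^2\eps^2}$ supplies this correction.

\subsection{Matching lower bound}

Define the \emph{regret profile} of an algorithm by
\begin{equation}\label{eq:profile}
\bar R(r):=\limsup_{T\to\infty}\ \sup_{g_1,\ldots,g_T}\ \sup_{\norm u=r}\ \frac{\reg^\lambda_T(u)}{\sigma\sqrt T}\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:lower}
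Fix $G>0$ and $\lambda\ge0$. If the profile of an algorithm is finite at some $r>0$, then there is $C>0$ such that $\bar R(r)\ge R_C(r)$ for all $r\ge0$.

Consequently, let $R:[0,\infty)\to[0,\infty]$ be finite at some $r>0$. Some algorithm guarantees $\reg^\lambda_T(u)\le\sigma\sqrt T\,R(\norm u)$ for all $T$ and $u$ if and only if $R\ge R_C$ for some $C>0$. Moreover, $R_{C'}\le R_C$ holds pointwise only when $C'=C$.
\end{theorem}

Thus the profile $R_C$ cannot be lowered at one comparator norm without being raised at another. The family $\{R_C\}$ does not depend on $\lambda$, so the entire effect of the switching cost is contained in $\sigma$.

\paragraph{Proof sketch of Theorem~\ref{thm:lower}}
The adversary plays $\pm G$ along a line, with correlation $\lambda/(G+\lambda)$ between consecutive rounds. At this correlation, the switching cost prevents the learner from profiting in expectation. Meanwhile, the gradient sum stays within $\lambda$ of a martingale with variance $\sigma^2$ per round. We let $|S_t|/(\sigma\sqrt t)$ approach $\gamma$, and then stop when it leaves an interval $(z_1,z_2)$ around $\gamma$. This gives one linear constraint for each pair of comparator norms, and together these constraints produce $C$.

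\medskip
The profile $R_C$ remains undominated if the horizon is known, even when $\lambda$ grows with it.

\begin{proposition}\label{prop:horizon}
Fix $G$. In (\ref{eq:profile}), allow the algorithm and the weight $\lambda$ (hence $\sigma$) to depend on $T$, with $\lambda=o(T)$. If $\bar R\le R_C$ pointwise, then $\bar R=R_C$.
\end{proposition}

\subsection{Extension to other domains and trade-offs}

The constraint reduction of \cite{CO18,Cut20} preserves our bound exactly.

\begin{corollary}\label{cor:domain}
Let $\calX\subset\calH$ be closed and convex, with $0\in\calX$. There is an algorithm with predictions in $\calX$ that satisfies the bound of Theorem~\ref{thm:main} for all $u\in\calX$. If $\calX$ is the centered ball of radius $D>0$, then the choice $C=D/\erfi(\gamma/\sqrt2)$ gives
\[
\sup_{u\in\calX}\reg^\lambda_T(u)\le\gamma D\sqrt{(G^2+2\lambda G)T}\qquad\text{for all }T\ge1.
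\]
No algorithm achieves this with a constant smaller than $\gamma$.
\end{corollary}

On the real line with $D=1/2$, $G=1$ and $\lambda=0$, this recovers the two-expert constant $\gamma/2$ of \cite{HLPR20}.

A different mixing measure gives bounded regret at the origin, for which \cite{ZCP22c} used a doubling trick. We do not claim that the constant in this variant is optimal.

\begin{corollary}\label{cor:budget}
For every $C>0$, Algorithm~\ref{alg:main} with $\Phi(v,s)=C\sigma^2(v+\sigma^2)^{-1/2}\exp\big(\frac{s^2}{2(v+\sigma^2)}\big)-C\sigma$ guarantees, for all $T\ge1$ and $u\in\calH$,
\[
\reg^\lambda_T(u)\le\sigma\left[C+\norm u\sqrt{2(T+1)\log\left(1+\norm u(T+1)/C\right)}\right].
\]
\end{corollary}

\section{Gradient adaptivity with switching cost}

Now let the move from $x_t$ to $x_{t+1}$ have its own weight $\lambda_t\ge0$, revealed together with $g_t$. The learner knows only a constant $L>0$ such that $2\norm{g_t}+\lambda_t\le L$ for all $t$. Define
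\[
V_t:=\sum_{i=1}^t\left(\norm{g_i}^2+2\lambda_i\norm{g_i}\right).
\]
The correct time shift now depends on quantities that have not been observed. We therefore damp the large learning rates instead. With $\eta_\xi:=\xi/(1+L\xi)$, predict
\begin{equation}\label{eq:adaptive}
x_t=\frac C{\sqrt\pi}\int_0^\infty\eta_\xi\,e^{-\xi^2V_{t-1}/2}\,p(\eta_\xi S_{t-1})\,\frac{d\xi}{\xi^2}.
\end{equation}
This is a scalar integral times the direction of $S_{t-1}$.

\begin{theorem}\label{thm:adaptive}
For every $C>0$, the predictions (\ref{eq:adaptive}) guarantee, for all $T\ge1$ and $u\in\calH$,
\[
\sum_{t=1}^T\inner{g_t}{x_t-u}+\sum_{t=1}^{T-1}\lambda_t\norm{x_{t+1}-x_t}\le\sqrt{\max\{V_T,L^2\}}\;R_C(\norm u)+L\norm u\big(1+z_C(\norm u)\big)^2.
\]
\end{theorem}

We make two remarks on this bound.
\begin{enumerate}
\item The last term is $O(L\norm u[1+\log(1+\norm u/C)])$, so the horizon enters only through $\sqrt{V_T}$. The static case of \cite{QJEZ26} has an unspecified constant and a $\log T$ under the root, together with a smaller regret at the origin. Their sum pairs each weight with the gradient after the move, whereas ours uses the gradient before it. For a constant weight this makes no difference.

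\item The leading term is optimal. Suppose the theorem held with $\sum_t(a\norm{g_t}^2+b\lambda_t\norm{g_t})$ in place of $V_T$, where $a,b\ge0$ and either $a<1$ or $b<2$. Choose $G$ and a constant weight $\lambda$ with $aG^2+b\lambda G<\sigma^2$. The profile would then be at most $\theta R_C$ for some $\theta<1$, contradicting Theorem~\ref{thm:lower}.
\end{enumerate}

\section{Conclusion}

We characterized the achievable anytime bounds of the form $\sqrt T\,R(\norm u)$ for OLO with switching cost in Hilbert spaces. They are the switching-free bounds with $G$ replaced by $\sqrt{G^2+2\lambda G}$, and a time-shifted potential method attains them. Two questions remain open here.
\begin{itemize}
\item What is the smallest possible additive term in Theorem~\ref{thm:adaptive}?
\item Does the same substitution give the sharp constants for moving comparators?
\end{itemize}

\newpage
\section*{Appendix}
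\appendix

\paragraph{Organization}
Appendix~\ref{app:upper} proves the upper bound, and Appendix~\ref{app:lower} proves the lower bounds. The two corollaries are proved in Appendix~\ref{app:ext}, and Theorem~\ref{thm:adaptive} in Appendix~\ref{app:adaptive}. We often use $\cosh x\le e^{x^2/2}$ and $x\le\sinh x\le xe^{x^2/6}$ for $x\ge0$, which follow by comparing power series.

\section{Details on the upper bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:geometry}}

Write $r=\norm X$ and $r_+=\norm{X+h}$. Abbreviate $f=f(X)$, $f_+=f(X+h)$, $p=p(X)$ and $p_+=p(X+h)$. Since $\log\cosh$ is $1$-Lipschitz, $\rho:=f_+/f$ lies in $[e^{-\eps},e^\eps]$. Define $c\in[-1,1]$ by
\[
\rho=\cosh\eps+c\sinh\eps.
\]
Then (\ref{eq:g1}) holds by definition.

\paragraph{The gain}
Write $\inner Xh=r\eps b$ with $b\in[-1,1]$. Then
\[
r_+^2\le r^2+2r\eps b+\eps^2=\frac{1+b}2(r+\eps)^2+\frac{1-b}2(r-\eps)^2.
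\]
The function $s\mapsto\cosh\sqrt s$ has nonnegative Taylor coefficients, so it is increasing and convex on $[0,\infty)$. Therefore
\[
f_+\le\cosh r\cosh\eps+b\sinh r\sinh\eps=f\cosh\eps+\frac{\sinh\eps}\eps\inner ph,
\]
which is (\ref{eq:g2}).

\paragraph{The movement}
Let $d=r_+-r$, so $|d|\le\eps$. Let $\vartheta$ be the angle between $X$ and $X+h$, chosen arbitrarily if either vector vanishes. The law of cosines gives
\begin{align*}
\norm h^2&=d^2+2rr_+(1-\cos\vartheta),\\
\norm{p_+-p}^2&=(\sinh r_+-\sinh r)^2+2\sinh r\sinh r_+(1-\cos\vartheta).
\end{align*}
Since $ff_+=\cosh^2\frac{r+r_+}2+\sinh^2\frac d2$, we have
\[
(\sinh r_+-\sinh r)^2=4\cosh^2\frac{r+r_+}2\,\sinh^2\frac d2\le2(\cosh d-1)ff_+.
\]
Also $\sinh r\sinh r_+\le rr_+ff_+$, because $\tanh x\le x$. Hence
\[
\norm{p_+-p}^2\le\left[2(\cosh d-1)-d^2+\eps^2\right]ff_+\le2(\cosh\eps-1)ff_+,
\]
where the last step uses that $2(\cosh d-1)-d^2$ increases with $|d|$.

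Next, expanding the squares shows that
\[
\norm{qp_+-p}^2=q\norm{p_+-p}^2+(1-q)\left(\norm p^2-q\norm{p_+}^2\right).
\]
Here $\norm p^2-q\norm{p_+}^2=f^2-qf_+^2-(1-q)\le f^2-qf_+^2$. It follows that
\begin{align*}
\frac{\norm{qp_+-p}^2}{f^2}&\le2q\rho(\cosh\eps-1)+(1-q)(1-q\rho^2)\\
&=(1-q\rho)^2+q(2\rho\cosh\eps-1-\rho^2)\\
&=(A-Bc)^2+\frac{B^2}q(1-c^2).
\end{align*}
The coefficient of $c^2$ is $B^2-B^2/q\le0$. Dropping that term proves (\ref{eq:g3}).\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Take $A,B,c$ from Lemma~\ref{lem:geometry}, and let $Q=A^2+B^2/q-2ABc\ge0$. With $\zeta=\kappa^2\eps^2$ we have $\beta=Be^{-\zeta}$. By Lemma~\ref{lem:geometry}, it suffices to show
\[
\Delta:=-A+(B-\beta)c+\kappa\beta\sqrt Q\le0.
\]
The choice of $q$ gives
\begin{equation}\label{eq:AB}
A\ge1-e^{-\kappa\eps^2}\ge\kappa\eps^2e^{-\kappa\eps^2/2},\qquad B^2\le\frac{B^2}q=q\sinh^2\eps\le\eps^2e^{-\kappa\eps^2}.
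\end{equation}
If $\kappa=0$, then $\beta=B$ and $\Delta=-A\le0$.

Suppose $\kappa>0$, so that $A>0$. Set $K=\kappa AB/(e^\zeta-1)$. This choice satisfies
\[
\frac{\kappa\beta}K=\frac{1-e^{-\zeta}}A,\qquad\frac{\kappa\beta AB}K=B-\beta.
\]
Apply $\sqrt Q\le(Q+K^2)/(2K)$. The terms containing $c$ cancel, leaving
\[
\Delta\le-A+\frac A2\left(1-e^{-\zeta}\right)\left[1+\frac{B^2}{qA^2}+\frac{\kappa^2B^2}{(e^\zeta-1)^2}\right].
\]
By (\ref{eq:AB}), $B^2/(qA^2)\le1/\zeta$ and $\kappa^2B^2\le\zeta\le e^\zeta-1$. Finally,
\[
\left(1-e^{-\zeta}\right)\left[1+\frac1\zeta+\frac1{e^\zeta-1}\right]=1+\frac{1-e^{-\zeta}}\zeta\le2.
\]
Thus $\Delta\le0$.\qed

\subsection{Proof of Lemma~\ref{lem:mixture}}

Fix $\eta>0$, and set $\eps=\eta G$ and $\kappa=\lambda/G$ in Lemma~\ref{lem:step}. Then $q=e^{-\eta^2\sigma^2/2}$. Define
\[
x_t^\eta:=\frac\beta Gq^{t-1}p(\eta S_{t-1})=\frac{\sinh(\eta G)\sinh(\eta\norm{S_{t-1}})}G\,e^{-\eta^2(\sigma^2t+2\lambda^2)/2}\,\frac{S_{t-1}}{\norm{S_{t-1}}}.
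\]
Apply the lemma with $X=\eta S_{t-1}$ and $h=-\eta g_t$, and multiply by $q^{t-1}$:
\[
\inner{g_t}{x_t^\eta}+\lambda\norm{x^\eta_{t+1}-x^\eta_t}\le q^{t-1}f(\eta S_{t-1})-q^tf(\eta S_t).
\]
Summing over $t$ gives
\begin{equation}\label{eq:component}
\sum_{t=1}^T\left(\inner{g_t}{x_t^\eta}+\lambda\norm{x^\eta_{t+1}-x^\eta_t}\right)\le1-e^{-\eta^2\sigma^2T/2}\cosh(\eta\norm{S_T}).
\end{equation}
Every term is bounded in $\eta$ and is $O(\eta^2)$ near zero, hence $\mu$-integrable. Since $2\sinh a\sinh b=\cosh(a+b)-\cosh(a-b)$, Algorithm~\ref{alg:main} predicts $x_t=\int x_t^\eta\,d\mu$. In particular, $\norm{x_{t+1}-x_t}\le\int\norm{x_{t+1}^\eta-x_t^\eta}d\mu$. Integrating (\ref{eq:component}) proves the first claim.

Now let $d\mu=C\,d\eta/(\sqrt\pi\eta^2)$. Integration by parts gives $\Phi^\mu(v,0)=-C\sqrt{v/2}=\Phi_C(v,0)$. Differentiating under the integral gives
\[
\partial_{ss}\Phi^\mu(v,s)=\frac C{\sqrt\pi}\int_0^\infty e^{-\eta^2v/2}\cosh(\eta s)\,d\eta=\frac C{\sqrt{2v}}e^{s^2/(2v)}=\partial_{ss}\Phi_C(v,s).
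\]
Both functions are even in $s$, so they coincide.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $r=\norm u$ and $z=\norm{S_T}/(\sigma\sqrt T)$. By (\ref{eq:duality}), Lemma~\ref{lem:mixture} and (\ref{eq:conj}),
\[
\reg^\lambda_T(u)\le\sigma\sqrt T\,[rz-C\phi(z)]\le\sigma\sqrt T\,R_C(r).
\]
For $y\ge0$ we have $\erfi(y+1)\ge e^{y^2}$, so $\erfi^{-1}(x)\le1+\sqrt{\log(1+x)}$. Therefore
\[
R_C(r)\le rz_C(r)-C\phi(0)\le\frac1{\sqrt2}\left[C+r\left(\sqrt{4\log(1+r/C)}+2\right)\right].
\]
Since $\sigma/\sqrt2=\frac12\sqrt{4\lambda G+2G^2}$, the second inequality of the theorem follows.\qed

\section{Details on the lower bounds}\label{app:lower}

Our adversaries use gradients on a fixed line. Projecting the predictions onto this line preserves the losses and does not increase the switching cost, so we may take $\calH=\R$. Dividing the gradients and $\lambda$ by $G$ divides both the regret and $\sigma$ by $G$. We may therefore take $G=1$ and $\sigma^2=1+2\lambda$. Write $s_t=-g_t$, and let $\sign(0)=1$.

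\subsection{Two auxiliary lemmas}

The first lemma is the shadow price argument.

\begin{lemma}\label{lem:shadow}
Let $s_t\in[-1,1]$ and $\theta_t\in[-\lambda,\lambda]$ be adapted random variables, each taking finitely many values, with $\theta_0=0$. Suppose that $m_t:=s_t+\theta_t-\theta_{t-1}$ is a martingale difference sequence. If $T\ge1$ is a bounded stopping time with $\theta_T=0$, then every algorithm and every bounded random comparator $u$ satisfy
\[
\E\,\reg^\lambda_T(u)\ge\E[uS_T].
\]
\end{lemma}

\begin{proof}
Summation by parts gives $\sum_{t\le T}s_tx_t=\sum_{t\le T}m_tx_t+\sum_{t<T}\theta_t(x_{t+1}-x_t)$. Since $|\theta_t|\le\lambda$, we obtain $\reg^\lambda_T(0)\ge-\sum_{t\le T}m_tx_t$. The right-hand side has mean zero because $x_t$ is predictable. Now apply (\ref{eq:duality}).
\end{proof}

\paragraph{The adversary}
Fix a large integer $n$, and let $s_t=0$ for $t\le n$. For $t>n$, draw $s_t\in\{-1,1\}$ with conditional mean $\lambda s_{t-1}/(1+\lambda)$. Put $\theta_t=\lambda s_t$ and $M_t=S_t+\theta_t$. The increments of $M$ are $m_t=(1+\lambda)s_t-\lambda s_{t-1}$. They have conditional mean zero and satisfy $|m_t|\le\sigma^2$. For $t>n$ their conditional variance is $(1+\lambda)^2-\lambda^2s_{t-1}^2$, which equals $\sigma^2$ once $t\ge n+2$.

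Given a bounded stopping time $\nu\ge n$, the adversary can end the game as follows. After round $\nu$, it plays $k=\lceil\lambda\rceil$ further rounds with $s_t=\lambda s_\nu/k$, while $\theta_t$ moves linearly from $\lambda s_\nu$ to zero. (If $\lambda=0$, there are no further rounds.) In these rounds $m_t=0$, and at the end $S_{\nu+k}=M_\nu$. Lemma~\ref{lem:shadow} gives
\begin{equation}\label{eq:stopped}
\E[uM_\nu]\le\E\,\reg^\lambda_{\nu+k}(u).
\end{equation}

\paragraph{The stopping rule}
Fix $0<z_1<z_0<\gamma<z_2$. Let $Z_t=|M_t|/(\sigma\sqrt t)$, and define
\[
\tau_0=\inf\{t\ge n:Z_t\ge z_0\},\qquad\tau=\inf\{t\ge\tau_0:Z_t\notin(z_1,z_2)\}.
\]

\begin{lemma}\label{lem:exit}
For all large $n$, $\E\sqrt\tau<\infty$. As $n\to\infty$, the weights
\[
w_1=\frac{\E[\sqrt\tau\,\mathbf 1\{Z_\tau\le z_1\}]}{\E\sqrt{\tau_0}},\qquad w_2=\frac{\E[\sqrt\tau\,\mathbf 1\{Z_\tau\ge z_2\}]}{\E\sqrt{\tau_0}}
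\]
stay bounded and satisfy
\[
w_1z_1+w_2z_2=z_0+o(1),\qquad w_1\phi(z_1)+w_2\phi(z_2)=\phi(z_0)+o(1).
\]
\end{lemma}

\begin{proof}
Implicit constants depend only on $\lambda,z_0,z_1,z_2$. For $n\le t<\tau$ we have $Z_t<z_2$, and hence $|Z_{t+1}-Z_t|=O(n^{-1/2})$. In particular, $Z$ is bounded up to time $\tau$, and it overshoots each boundary by $O(n^{-1/2})$.

\emph{Step 1: an approximate martingale.}
Let $F(t,m)=\sqrt t\,\phi(m/(\sigma\sqrt t))$. The differential equation for $\phi$ gives $\partial_tF+\frac{\sigma^2}2\partial_{mm}F=0$. On the region $|m|\le(z_2+1)\sigma\sqrt t$, we have $\partial_{mm}F=O(t^{-1/2})$, while $\partial_{mmm}F$, $\partial_{tm}F$ and $\partial_{tt}F$ are $O(1/t)$. By Taylor's theorem, the conditional mean of $F(t+1,M_{t+1})-F(t,M_t)$ is $O(1/t)$ when $n<t<\tau$, and $O(n^{-1/2})$ when $t=n$. Moreover, $\sum_{t=n}^{\nu-1}1/t\le2\sqrt{\nu/n}$. Thus every bounded stopping time $\nu$ with $n\le\nu\le\tau$ satisfies
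\begin{equation}\label{eq:approx}
\E[\sqrt\nu\,\phi(Z_\nu)]=\sqrt n\,\phi(0)+O(n^{-1/2})\,\E\sqrt\nu.
\end{equation}

\emph{Step 2: integrability.}
Take $\nu=\tau_0\wedge N$ with $N\ge n$. For large $n$ we have $\phi(Z_\nu)\le\phi(z_0)/2<0$, so (\ref{eq:approx}) bounds $\E\sqrt\nu$ uniformly in $N$. Hence $\E\sqrt{\tau_0}<\infty$.

For $\tau_0\le t<\tau$ and large $n$, we have $|M_t|>z_1\sigma\sqrt n>\sigma^2$. So $M$ keeps its sign from $\tau_0$ to $\tau$, and optional stopping gives $\E|M_{\tau\wedge N}|=\E|M_{\tau_0\wedge N}|$. Equivalently,
\begin{equation}\label{eq:linear}
\E\left[\sqrt{\tau\wedge N}\,Z_{\tau\wedge N}\right]=\E\left[\sqrt{\tau_0\wedge N}\,Z_{\tau_0\wedge N}\right].
\end{equation}
The right-hand side is at most $z_2\E\sqrt{\tau_0}$, and $Z_{\tau\wedge N}\ge z_1/2$ on $\{\tau_0\le N\}$. Monotone convergence gives $\E\sqrt\tau\le(2z_2/z_1)\E\sqrt{\tau_0}$. This also bounds $w_1+w_2$.

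\emph{Step 3: the limit.}
By dominated convergence, (\ref{eq:approx}) holds for $\nu=\tau_0$ and for $\nu=\tau$, and (\ref{eq:linear}) holds without truncation. Divide (\ref{eq:linear}) by $\E\sqrt{\tau_0}$ and use the overshoot bound to obtain the first identity. Doing the same with the difference of the two instances of (\ref{eq:approx}) gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: a constraint on two comparators}
Fix $0<z_1<\gamma<z_2$. Take $r_1,r_2\ge0$ at which $\bar R$ is finite, and real numbers $a_i>\bar R(r_i)$. Put $y_i=r_iz_i-a_i$. Since $\phi(z_1)<0<\phi(z_2)$, there are unique $b,c\in\R$ with
\[
y_i=c\,\phi(z_i)+bz_i,\qquad i=1,2.
\]
We claim that $b\le0$.

Choose $z_0\in(z_1,\gamma)$ and run the adversary above with $\nu=\tau\wedge N$. Let $I=2$ if $Z_\nu\ge z_2$, and $I=1$ otherwise. Use the comparator $u=r_I\sign(M_\nu)$. For large $n$, the definition of $\bar R$ gives $\reg^\lambda_{\nu+k}(u)\le a_I\sigma\sqrt{\nu+k}$ on every path. By (\ref{eq:stopped}),
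\[
\E\left[r_I\sqrt\nu\,Z_\nu-a_I\sqrt{\nu+k}\right]\le0.
\]
Let $N\to\infty$ by dominated convergence, and divide by $\E\sqrt{\tau_0}$. The overshoot bound and $\sqrt{\tau+k}=(1+O(1/n))\sqrt\tau$ give $w_1y_1+w_2y_2\le o(1)$. Letting $n\to\infty$ and applying Lemma~\ref{lem:exit}, we find
\[
c\,\phi(z_0)+bz_0\le0.
\]
Neither $b$ nor $c$ depends on $z_0$. Letting $z_0\uparrow\gamma$ proves $b\le0$.

It follows that $y_i\le c\,\phi(z_i)$, that is, $y_2/\phi(z_2)\le c\le y_1/\phi(z_1)$. Letting $a_i\downarrow\bar R(r_i)$ yields
\begin{equation}\label{eq:twopoint}
\frac{r_2z_2-\bar R(r_2)}{\phi(z_2)}\le\frac{r_1z_1-\bar R(r_1)}{\phi(z_1)}.
\end{equation}

\paragraph{Step 2: choosing $C$}
Let $C$ be the supremum of the left-hand side of (\ref{eq:twopoint}) over all $z_2>\gamma$ and all $r_2$ with $\bar R(r_2)<\infty$. It is finite by (\ref{eq:twopoint}). It is positive because we can take $r_2>0$ and $z_2$ large.

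Fix $r$ with $\bar R(r)<\infty$. The inequality $rz-\bar R(r)\le C\phi(z)$ holds for $z>\gamma$ by the definition of $C$. It holds for $0<z<\gamma$ by (\ref{eq:twopoint}), since $\phi(z)<0$ there. By continuity it holds for all $z\ge0$, and (\ref{eq:conj}) gives $\bar R(r)\ge R_C(r)$.

\paragraph{Step 3: the consequences}
If $R$ is achievable, then $R\ge\bar R\ge R_C$ for some $C$. The converse is Theorem~\ref{thm:main}. Finally, if $R_{C'}\le R_C$, then taking conjugates gives $C'\phi\ge C\phi$. Since $\phi$ takes both signs, $C'=C$.\qed

\subsection{Proof of Proposition~\ref{prop:horizon}}

Let $\ell_t=\min\{\lambda,T-t\}$ and $s_0=0$. Draw $s_t\in\{-1,1\}$ with conditional mean $\ell_{t-1}s_{t-1}/(1+\ell_t)$, which lies in $[-1,1]$. Lemma~\ref{lem:shadow} applies with $\theta_t=\ell_ts_t$, and $S_T=\sum_{t\le T}m_t$.

The increments satisfy $|m_t|\le\sigma^2=o(\sigma\sqrt T)$. Their conditional variances $(1+\ell_t)^2-\ell_{t-1}^2s_{t-1}^2$ are deterministic and sum to $\sum_{t=1}^T(1+2\ell_t)=(1-o(1))\sigma^2T$. A martingale array with uniformly vanishing increments, whose conditional variances sum to $1+o(1)$, converges in law to a standard normal variable $Y$ \cite[Corollary~3.1]{HH80}. Thus $S_T/(\sigma\sqrt T)$ converges in law to $Y$. Its second moments are bounded, so expectations of Lipschitz functions converge too.

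Let $P\subset[0,\infty)$ be finite and nonempty. In Lemma~\ref{lem:shadow}, take $u=r\sign(S_T)$, where $r\in P$ maximizes $r|S_T|/(\sigma\sqrt T)-\bar R(r)$. Letting $T\to\infty$ gives
\[
\E\max_{r\in P}\left[r|Y|-\bar R(r)\right]\le0.
\]
Suppose $\bar R\le R_C$ and $\bar R(r_0)<R_C(r_0)$. Let $P$ increase to a countable dense set containing $r_0$. The limit of the maximum is at least $C\phi(Y)$, and it is strictly larger when $|Y|$ is near $z_C(r_0)$. Monotone convergence then gives $\E\phi(Y)<0$. However, Lemma~\ref{lem:mixture} and Tonelli's theorem give
\[
\E[\phi(Y)-\phi(0)]=\frac1{\sqrt\pi}\int_0^\infty e^{-\eta^2/2}\left(e^{\eta^2/2}-1\right)\frac{d\eta}{\eta^2}=-\phi(0).
\]
So $\E\phi(Y)=0$, a contradiction.\qed

\section{Details on the extensions}\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:domain}]
We recall the reduction of \cite{Cut20}. Let $\tilde x_t$ be the prediction of Algorithm~\ref{alg:main}, and play its projection $x_t$ onto $\calX$. Put $e_t=(\tilde x_t-x_t)/\norm{\tilde x_t-x_t}$, and send
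\[
\tilde g_t=g_t-\min\{0,\inner{g_t}{e_t}\}\,e_t
\]
to Algorithm~\ref{alg:main}. Then $\norm{\tilde g_t}\le\norm{g_t}$ and $\inner{\tilde g_t}{e_t}\ge0$. For $u\in\calX$, the projection satisfies $\inner{e_t}{x_t-u}\ge0$. Hence
\[
\inner{g_t}{x_t-u}\le\inner{\tilde g_t}{x_t-u}\le\inner{\tilde g_t}{\tilde x_t-u}.
\]
Projection is nonexpansive, so the switching cost does not increase. This proves the first claim.

For the ball, the stated $C$ has $z_C(D)=\gamma$. Thus $R_C(r)\le R_C(D)=\gamma D$ for $r\le D$. Conversely, taking $z=\gamma$ in (\ref{eq:conj}) gives $R_{C'}(D)\ge\gamma D$ for every $C'>0$. By Theorem~\ref{thm:lower}, every algorithm has $\bar R(D)\ge\gamma D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
The potential equals $\Phi^\mu$, where $\mu$ is $C\sigma$ times the law of $|Y|/\sigma$ for a standard normal $Y$. By Lemma~\ref{lem:mixture} and (\ref{eq:duality}),
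\[
\reg^\lambda_T(u)\le C\sigma+\sigma\max_{z\ge0}\left[\norm u\sqrt{T+1}\,z-\frac{Ce^{z^2/2}}{\sqrt{T+1}}\right].
\]
The maximizer satisfies $ze^{z^2/2}=a$, where $a=\norm u(T+1)/C$. Since $e^{z^2}-1\le z^2e^{z^2}=a^2$, we have $z^2\le\log(1+a^2)\le2\log(1+a)$. Dropping the negative term completes the proof.
\end{proof}

\section{Details on gradient adaptivity}\label{app:adaptive}

\subsection{A one-step inequality}

\begin{lemma}\label{lem:adaptive}
Let $\eps>0$ and $y\ge0$ satisfy $\delta:=1-2\eps-y>0$. Let $q=e^{-\psi}$, where $\delta\psi\ge\eps^2/2+y\eps$. For all $X,h\in\calH$ with $\norm h\le\eps$,
\[
-\inner{p(X)}h+y\norm{qp(X+h)-p(X)}\le f(X)-qf(X+h).
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:geometry}. Since $\psi\ge\eps^2/2$, we have $A\ge0$, and so $A^2+B^2/q-2ABc\le(A+B/\sqrt q)^2$. It suffices to show
\[
\Delta:=-(1-y)A+|B-\eps|+yB/\sqrt q\le0.
\]
Put $E=e^\psi-1$. Using $\eps\le\sinh\eps\le\eps e^{\psi/2}$, we get
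\[
e^\psi A=E-(\cosh\eps-1),\qquad e^\psi|B-\eps|\le\eps E,\qquad e^\psi B/\sqrt q\le\eps(1+E).
\]
As $y<1$, these give $e^\psi\Delta\le-\delta E+\cosh\eps-1+y\eps$. Finally,
\[
\cosh\eps-1+y\eps\le e^{\eps^2/2+y\eps}-1\le e^{\delta\psi}-1\le\delta E,
\]
where the last step is convexity of the exponential.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\paragraph{Step 1: the loss bound}
Fix $\xi>0$ and write $\eta=\eta_\xi$, so that $\xi=\eta/(1-L\eta)$. Let $x_t^\xi=\eta e^{-\xi^2V_{t-1}/2}p(\eta S_{t-1})$. If $g_t\ne0$, set
\[
\eps=\eta\norm{g_t},\qquad y=\eta\lambda_t,\qquad\psi=\frac{\xi^2(V_t-V_{t-1})}2=\frac{\eps^2/2+y\eps}{(1-L\eta)^2}.
\]
Then $\delta\ge1-L\eta\ge(1-L\eta)^2>0$, so Lemma~\ref{lem:adaptive} applies with $X=\eta S_{t-1}$ and $h=-\eta g_t$. It gives
\[
\inner{g_t}{x_t^\xi}+\lambda_t\big\|x_{t+1}^\xi-x_t^\xi\big\|\le e^{-\xi^2V_{t-1}/2}f(\eta S_{t-1})-e^{-\xi^2V_t/2}f(\eta S_t).
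\]
If $g_t=0$, both sides vanish. Sum over $t$ and integrate, as in Lemma~\ref{lem:mixture}. With $r=\norm u$, $s=\norm{S_T}$ and $v=\max\{V_T,L^2\}$, the augmented regret is at most $rs-\Psi(v,s)$, where
\[
\Psi(v,s):=\frac C{\sqrt\pi}\int_0^\infty\left(e^{-\xi^2v/2}\cosh(\eta_\xi s)-1\right)\frac{d\xi}{\xi^2}.
\]
Here we used that $\Psi$ decreases in $v$.

\paragraph{Step 2: comparison with $\Phi_C$}
Let $z=z_C(r)$, $s_0=z\sqrt v$, and $d\omega=Ce^{-\xi^2v/2}d\xi/(\sqrt\pi\xi^2)$. Write $b_\xi=\sinh(\xi s_0)$. By (\ref{eq:conj}) and Lemma~\ref{lem:mixture},
\[
r=\partial_s\Phi_C(v,s_0)=\int\xi b_\xi\,d\omega,\qquad\sqrt v\,R_C(r)=rs_0-\Phi_C(v,s_0).
\]
Therefore
\[
rs-\Psi(v,s)-\sqrt v\,R_C(r)=\int\Big(\big[\xi b_\xi s-\cosh(\eta_\xi s)\big]-\big[\xi b_\xi s_0-\cosh(\xi s_0)\big]\Big)d\omega.
\]
Let $\cosh^*$ be the Fenchel conjugate of $\cosh$; its derivative is $\arsinh$. Put $j=\xi/\eta_\xi=1+L\xi$. The first bracket is at most $\cosh^*(jb_\xi)$, and the second equals $\cosh^*(b_\xi)$. Since $\arsinh(jb)\le\arsinh b+\log j$ for $b\ge0$, the integrand is at most
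\[
(j-1)b_\xi\arsinh(jb_\xi)\le L\xi b_\xi(\xi s_0+L\xi)=L(s_0+L)\xi^2b_\xi.
\]

\paragraph{Step 3: the remainder}
Let $J_\pm=\int_0^ze^{\pm a^2/2}da$, so that $J_+=\sqrt2\,r/C$. Completing the square gives
\[
\int\xi^2b_\xi\,d\omega=\frac C{\sqrt{\pi v}}\,e^{z^2/2}J_-.
\]
We have $e^{z^2/2}\le1+zJ_+$ and $J_-\le\min\{J_+,\sqrt{\pi/2}\}$. Thus $e^{z^2/2}J_-\le\sqrt{\pi/2}\,(1+z)J_+$, and the integral is at most $(1+z)r/\sqrt v$. Since $s_0+L\le(1+z)\sqrt v$, we conclude that
\[
rs-\Psi(v,s)\le\sqrt v\,R_C(r)+Lr(1+z)^2.
\]
This is the claimed bound.\qed

\end{document}
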